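# Concurrent Sentences: Optimal Black-Box Attacks with Time and Data Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-efficient black-box attacks exploit two regularities of the loss gradient. It changes slowly along the attack (a time prior), and it favors known directions (a data prior). We determine what the two are worth together, for $\ell_2$ attacks on Gaussian losses with covariance $\xi(x^\top Cx')$. For every $\alpha>0$, the best loss reachable with $\alpha d$ adaptive, noiseless queries in dimension $d$ is $(\mathcal E(\alpha)+o(1))\sqrt d$, where $\mathcal E$ is the value of a deterministic scheduling problem. The converse holds against arbitrary linear queries and unlimited computation. Restricting the attack to tiles is exactly optimal as long as the budget does not exceed the number of tiles. For large budgets, we compute the limiting loss and its $1/\alpha$ correction, and find the optimal frequency at which to probe each direction. In between, the two priors do not separate: probing along principal directions of the data prior can be strictly suboptimal at leading order.

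## 1 Introduction

A black-box attacker wants to increase the loss of a model by a small perturbation, and can only evaluate that loss. The standard approach estimates the gradient by finite differences and then takes a gradient step [CZS+17, IEAL18].

Ilyas, Engstrom and Mądry [IEM18] argued that least squares exhausts what can be done for an arbitrary unknown gradient, so that further progress has to come from prior information. They identified two kinds. Gradients at successive iterates are strongly correlated, and gradients of image classifiers are nearly constant on small tiles of pixels. Their bandit attack carries its estimate from step to step and searches only over tiled perturbations. It needs several times fewer queries than its predecessor.

This leaves the optimality question open in the setting where the gains were found. *How many queries does an attack need when both priors are available, and how should it spend them?*

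The theory of estimating a single vector cannot answer this, because the gradient drifts as a result of the attacker's own moves. The relevant budgets are also comparable to the dimension of the search space: the experiments of [IEM18] allow 10,000 queries for about 7,500 tile variables. At this scale an attacker must decide between refreshing a stale measurement and exploring a less promising direction.

### 1.1 Our contributions

We answer the question in a Gaussian model that has both priors.

1. We find the exact tradeoff between queries and loss at every budget proportional to the dimension (Theorem 1). It is attained by an attack that steps along least-squares *residuals*. No adaptive attack exceeds it, except with exponentially small probability.
2. We evaluate the tradeoff for small budgets (Theorem 2), and through order $1/\alpha$ for large budgets (Theorem 3). For sufficiently nonlinear losses, this gives the query complexity with its sharp constant, for every spectrum of the data prior.
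3. We show that the priors interact (Theorem 4). With either prior alone, it is optimal to probe along principal directions. With both, mixing strong and weak directions in one query can be strictly better.

**Table 1.** The three regimes. Here $\pi$ is the fraction of directions in the top eigenspace of the data prior.

| Budget $\alpha d$ | Optimal loss $/\sqrt d$ | Optimal probes |
|---|---|---|
| $\alpha\le\pi$ | $\sqrt{\alpha\,\xi(1)}$ | top directions, once each |
| any $\alpha$ | $\mathcal E(\alpha)$ | may have to mix eigenspaces |
| $\alpha\to\infty$ | $A_*-(K_*^2+o(1))/(8\alpha)$ | all principal directions, at unequal rates |

## 2 Black-box attacks and the gradient scheduling problem

### 2.1 A loss with both priors

Let $L(x)$ be the increase in loss caused by a perturbation $x$ in the unit ball of $\mathbb R^d$. We take $L$ to be a centered Gaussian process with
$$\mathbb E\,L(x)L(x')=\xi(x^\top Cx'),\qquad \xi(t)=\sum_{p\ge1}\gamma_p^2t^p .$$
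We assume that $\gamma_1>0$ and that the series has radius of convergence greater than 1. Up to a term of rank one, the cross-covariance of $\nabla L(x)$ and $\nabla L(x')$ is $\xi'(x^\top Cx')\,C$.

**The time prior.** The function $\xi'$ determines how quickly the gradient decorrelates as the attack moves. If $\xi$ is linear, the gradient is constant, and we recover gradient estimation with a Gaussian prior.

**The data prior.** We take $C=C_0\otimes I$, where $C_0$ is any fixed positive definite $n_0\times n_0$ matrix with largest eigenvalue 1. All dimensions are multiples of $n_0$, and we write $C$ for this matrix in each of them. For tiles of $n_0$ pixels, a natural choice is $C_0=cI+(1-c)\mathbf 1\mathbf 1^\top/n_0$ with $0<c<1$. Its top eigenspace consists of the tiled perturbations.

**Coordinates.** We work with $y=C^{1/2}x$ and $f(y)=L(x)$. The feasible set becomes $\mathcal K=\{y:y^\top C^{-1}y\le1\}$, a subset of the unit ball. We can write
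$$f(y)=\langle\zeta,\Phi(y)\rangle,\qquad \Phi(y)=\bigoplus_{p\geq 1}\gamma_p\,y^{\otimes p},$$
where $\zeta$ is Gaussian white noise on a Hilbert space $\mathcal H$. We include in $\mathcal H$ infinitely many extra coordinates on which $f$ does not depend.

**Attacks.** A *value query* returns $f(y)$ for a chosen $y\in\mathcal K$. A *linear query* returns $\langle\zeta,a\rangle$ for a chosen $a\in\mathcal H$. Values and directional derivatives of any order are linear queries. An attack knows $\xi$ and $C$, makes queries adaptively, and outputs a point $Y\in\mathcal K$. It may be randomized, and its computation is unrestricted.

### 2.2 The gradient scheduling problem

Suppose that the $i$-th query reveals a standard Gaussian $g_i$. It changes our estimate of the gradient by $g_i\phi_i$ for some vector $\phi_i$, and we respond by moving $g_iy_i$. The expected gain is $\langle\phi_i,y_i\rangle$. The queries cannot explain more variance than the gradient has, and that variance grows as we move. This suggests the following deterministic problem.

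**Definition 1 (Gradient scheduling problem).** A *schedule* with $k$ steps in dimension $n$ is a sequence of pairs $\phi_i,y_i\in\mathbb R^n$ such that, with $q_i=\sum_{j\le i}|y_j|^2$ and $u_i=\xi'(q_{i-1})$,
$$\sum_{i\le k}y_i^\top C^{-1}y_i\le1,\qquad\quad \sum_{j\le i}\phi_j\phi_j^\top\preceq u_iI\quad\text{for all } i\le k. \tag{1}$$
Its *value* is $n^{-1/2}\sum_i\langle\phi_i,y_i\rangle$. Let $\mathcal E(\alpha)$ be the supremum of the values of all schedules, in all dimensions, with $k\le\alpha n$.

A general attack need not resemble a schedule. It can query distant points, probe curvature, or keep many candidates alive. Our first result is that none of this helps.

**Theorem 1 (Exact tradeoff).** Fix $\alpha,\varepsilon>0$. There is $\kappa>0$ such that the following hold for all large $d$.

(a) Every attack making at most $\alpha d$ linear queries satisfies
$$\Pr\big[f(Y)\ge(\mathcal E(\alpha)+\varepsilon)\sqrt d\,\big]\le e^{-\kappa d}.$$

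(b) Some attack making at most $\alpha d$ value queries satisfies $\mathbb Ef(Y)\ge(\mathcal E(\alpha)-\varepsilon)\sqrt d$.

Consequently, for either kind of query, the optimal expected loss is $(\mathcal E(\alpha)+o(1))\sqrt d$.

All proofs are in Appendix A. For (a), we follow the conditional mean of the attack's *final output* as the responses arrive. After we reveal a negligible amount of side information, this path has nearly orthogonal increments. Earlier queries then carry almost no information about later changes of the gradient along it. This lets us read a schedule off the transcript.

## 3 An optimal attack

Fix a schedule for which all inequalities in (1) are strict. Set
$$\Sigma_i=u_iI-\sum_{j<i}\phi_j\phi_j^\top,\qquad v_i=\Sigma_i^{-1}\phi_i,\qquad \sigma_i^2=1-\langle\phi_i,v_i\rangle>0 .$$
Choose $\rho<1$ with $\sum_i y_i^\top C^{-1}y_i<\rho^2$. Let $\ell=\lfloor d/n\rfloor$, and work in $\mathbb R^n\otimes\mathbb R^\ell\subseteq\mathbb R^d$. A bar denotes Euclidean projection onto $\rho\mathcal K$.

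> **Algorithm 1 (Residual ascent).** Set $Y_0=0$. For $i=1,\dots,k$:
>
> 1. Compute the $\ell$ difference quotients of $f$ at $\bar Y_{i-1}$ along $v_i\otimes e_1,\dots,v_i\otimes e_\ell$, with step $1/d$. Add independent $\mathcal N(0,\sigma_i^2)$ noise to each.
> 2. Subtract the least-squares prediction of this vector from the corresponding vectors of earlier rounds. Multiply the residual by the inverse square root of its conditional covariance, obtaining $g_i\in\mathbb R^\ell$.
> 3. Set $Y_i=Y_{i-1}+y_i\otimes g_i/\sqrt\ell$.
>
> Return $\bar Y_k$.

The attack uses $k(\ell+1)$ value queries, and its computation consists of linear algebra on matrices of size $O(d)$. The added noise only serves to realize schedules that do not use all the information in a query.

The time prior enters through the prediction in step 2. The bandit attack of [IEM18] moves along its running estimate of the gradient. Residual ascent moves along the part of each measurement that the running estimate failed to predict.

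## 4 Evaluating the tradeoff

### 4.1 Small budgets: tiling is optimal

Let $\pi$ be the fraction of eigenvalues of $C$ that equal 1.

**Theorem 2 (Optimality of tiling).** For all $\alpha$, we have $\mathcal E(\alpha)\le\sqrt{\alpha\,\xi(1)}$. Equality holds for $\alpha\le\pi$, and is approached by schedules inside the top eigenspace of $C$.

### 4.2 Large budgets: the sharp query complexity

With a larger budget, the attack has to revisit directions. The following lemma limits how well it can keep up with a drifting gradient.

**Lemma 1 (Square-root law).** Let $\Sigma(u)\succeq0$ be an $n\times n$ matrix path on an interval of length $T$. Suppose that $\Sigma'(u)=I$, apart from $k$ downward jumps of rank at most one. Then, for every $G\succeq0$,
$$\int\operatorname{Tr}\big(G^2\Sigma(u)\big)\,du\ \ge\ \frac{(T\operatorname{Tr}G)^2}{2(k+n)} .$$

For diagonal matrices, this is the classical square-root rule of broadcast scheduling [AW85]. The point of the lemma is that the jumps need not commute with $G$.

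To state its consequence, assume $C\ne I$, and write $\operatorname{tr}$ for the trace divided by the dimension. For $\tau\ge0$, define
$$w_\tau=(\tau C^{-1}+\beta_\tau I)^{-1},\qquad\text{where }\beta_\tau>-\tau\text{ is determined by }\operatorname{tr}w_\tau^2=1 .$$
Let $q_*=\max\{q\in[0,1]:q\xi''(q)\le\xi'(q)\}$. For $r\in(0,1)$, put $\hat q=\min(r,q_*)$ and
$$h(q)=\begin{cases}\sqrt{\hat q/\xi'(\hat q)}&0\le q\le\hat q,\\ \xi''(q)^{-1/2}&\hat q<q\le r.\end{cases}$$
Let $\mu=\mu(r)\ge0$ be the least number with $\int_0^r\operatorname{tr}(C^{-1}w_{\mu h(q)}^2)\,dq\le1$. Finally, set
$$A(r)=\int_0^r\frac{\operatorname{tr}w_{\mu h(q)}}{h(q)}\,dq,\qquad K(r)=\int_{\hat q}^r\frac{\xi'''(q)^{1/2}}{\xi''(q)^{1/4}}\cdot\frac{\operatorname{tr}w_{\mu h(q)}}{\big(\operatorname{tr}w_{\mu h(q)}^3\big)^{1/2}}\,dq .$$

**Theorem 3 (Sharp query complexity).** The function $A$ attains its maximum $A_*$ on $(0,1)$. Let $K_*$ be the minimum of $K$ over the maximizers. Then
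$$\mathcal E(\alpha)=A_*-\frac{K_*^2+o(1)}{8\alpha}\qquad(\alpha\to\infty).$$
Moreover, there is $A_{\rm tile}<A_*$ such that, for every fixed $\alpha$, attacks whose output lies in the top eigenspace of $C$ have expected loss at most $(A_{\rm tile}+o(1))\sqrt d$.

Thus, when $K_*>0$, coming within $\varepsilon\sqrt d$ of the plateau takes
$$(1+o(1))\,\frac{K_*^2\,d}{8\varepsilon}$$
queries, as $d\to\infty$ and then $\varepsilon\to0$. A sufficient condition for $K_*>0$ is that $q\xi''(q)>\xi'(q)$ at $q=1/\operatorname{tr}C^{-1}$.

The proof also says how to use the data prior in this case. At stage $q>q_*$ of the attack, a principal direction with eigenvalue $c$ should be probed at a frequency proportional to
$$\frac{c}{\tau+\beta_\tau c},\qquad \tau=\mu h(q).$$
No direction is discarded, and the weighting changes as the attack proceeds.

### 4.3 Intermediate budgets: the priors do not separate

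Call a schedule *aligned* if every $\phi_i$ lies in an eigenspace of $C$. By induction on $i$, these are the schedules for which Algorithm 1 probes only along principal directions, such as tiles or frequency bands. Let $\mathcal E_{\rm al}(\alpha)$ be the supremum of their values.

The schedules that prove Theorems 2 and 3 are aligned. If $C=I$, every schedule is aligned. If $\xi$ is linear, measuring the top principal components is optimal, as is classical for Gaussian priors [TWW88]. One might therefore expect that $\mathcal E_{\rm al}=\mathcal E$ always. This is false.

**Theorem 4 (Mixed queries help).** Let $C_0=\operatorname{diag}(1,\tfrac14)$ and $\xi(t)=t+\eta t^2/2$. As $\eta\downarrow0$,
$$\mathcal E_{\rm al}(1)^2\le\frac58+\frac{97}{320}\eta+o(\eta),\qquad\quad \mathcal E(1)^2\ge\frac58+\frac{106}{320}\eta+o(\eta).$$

The better schedule first measures a mixture of a strong and a weak direction. Its second query in that plane then both learns the missing component and partly refreshes the first one.

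## 5 Related work

Time and data priors were introduced together in [IEM18]. Cheng, Wu and Zhu [CWZ21] prove convergence rates for prior-guided zeroth-order methods on smooth convex objectives, including a method that reuses the previous gradient estimate. Liang et al. [LSWR26] refresh coordinates cyclically and reuse stale differences. These works analyze particular algorithms. Recent lower bounds for exact-value queries [Ker26, ZZQL26, XY26] concern worst-case function classes and hold up to constant or logarithmic factors. We are not aware of an earlier exact tradeoff for a drifting gradient with an anisotropic prior.

For $C=I$, our loss is a spherical mixed $p$-spin Hamiltonian. Optimization by orthogonal increments is due to Subag [Sub21]. Stepping along innovations is the idea behind incremental message passing [Mon19, AMS21], which Algorithm 1 adapts to partial measurements. Huang and Sellke identified the best value reachable by Lipschitz algorithms [HS22], including for multi-species models [HS23], which contain ours on products of spheres. Our plateau $A_*$ is the counterpart of their threshold. Our contribution concerns the number of scalar queries needed below the plateau, with no stability assumption on the attack. Benning and Döring [BD26] analyze methods that use full gradients of isotropic Gaussian functions. Çakmak, Lu and Opper [ÇLO22] analyze message passing with sequential updates.

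That measurement schedules for linear Gaussian systems can be optimized offline goes back to [MPD67]. Our converse uses two further known tools: decorrelation by a noisy observation [Eld20, AM22], and the method of mixtures for self-normalized martingales [PKL04, APS11].

## 6 Conclusion

For Gaussian losses with both priors, optimal black-box attacks are described by a deterministic scheduling problem. Tiling is optimal for small budgets, a changing weighting of all directions is optimal to first order for large budgets, and queries that mix eigenspaces can be needed in between.

Our results concern the $\ell_2$ threat model and a Gaussian loss, and we make no empirical claim about trained networks. We have no closed form for $\mathcal E$ at intermediate budgets. When $K_*=0$, Theorem 3 shows only that the gap to the plateau is $o(1/\alpha)$, and its exact decay remains open.

## References

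[AM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[AMS21] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[AW85] M. Ammar, J. Wong. The design of teletext broadcast cycles. *Performance Evaluation*, 1985.

[BD26] F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.

[ÇLO22] B. Çakmak, Y. M. Lu, M. Opper. Analysis of random sequential message passing algorithms for approximate inference. arXiv:2202.08198.

[CWZ21] S. Cheng, G. Wu, J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. *NeurIPS*, 2021.

[CZS+17] P.-Y. Chen, H. Zhang, Y. Sharma, J. Yi, C.-J. Hsieh. ZOO: Zeroth order optimization based black-box attacks to deep neural networks without training substitute models. *AISec*, 2017.

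[Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[HS22] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

[HS23] B. Huang, M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

[IEAL18] A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial attacks with limited queries and information. *ICML*, 2018.

[IEM18] A. Ilyas, L. Engstrom, A. Mądry. Prior convictions: Black-box adversarial attacks with bandits and priors. arXiv:1807.07978.

[Ker26] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.

[LSWR26] C. Liang, X. Sun, Q. Wang, D. Rakita. Turning stale gradients into stable gradients. arXiv:2605.14373.

[Mon19] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

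[MPD67] L. Meier, J. Peschon, R. Dressler. Optimal control of measurement subsystems. *IEEE Trans. Autom. Control*, 1967.

[PKL04] V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.

[Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[TWW88] J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[XY26] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[ZZQL26] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

## Appendix A. Proofs

The letter $M$ denotes a constant that may change from line to line. It depends only on $\xi$ and $C_0$, and in Section A.2 also on $\alpha$.

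Let $D(y):\mathbb R^d\to\mathcal H$ be the derivative of $\Phi$. On the unit ball, $\Phi$ and its first two derivatives are bounded by $M$, since $\sum_p\gamma_p^2p^4<\infty$. Differentiating $\langle\Phi(y),\Phi(y')\rangle=\xi(\langle y,y'\rangle)$ gives
$$D(y)^*D(y')=\xi'(\langle y,y'\rangle)\,I+\xi''(\langle y,y'\rangle)\,y'y^\top. \tag{2}$$

We use the standard conditioning rule for white noise. If orthonormal queries $a_i$ are chosen adaptively, their responses $g_i$ are independent standard Gaussians. Given the responses, $\zeta$ equals $\sum_i g_ia_i$ plus white noise on the orthogonal complement of the queries.

### A.1 Basic properties of schedules and proof of Theorem 2

*Continuity.* Replacing each step $(\phi_i,y_i)$ by the $m$ steps $(\phi_i\otimes e_j,\ y_i\otimes e_j/\sqrt m)$ gives a schedule in dimension $nm$ with the same value. Deleting the last $\delta n$ steps of a schedule in dimension $n$ loses at most $\sqrt{\delta\xi'(1)}$, by Cauchy–Schwarz. Hence $0\le\mathcal E(\alpha+\delta)-\mathcal E(\alpha)\le\sqrt{\delta\xi'(1)}$.

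*Shrinking.* The function $\xi'$ is Lipschitz and at least $\gamma_1^2>0$ on $[0,1]$. So, for small $\eta$, multiplying every $y_i$ by $1-\eta$ and every $\phi_i$ by $1-M\eta$ makes all inequalities in (1) strict.

*Proof of Theorem 2.* We have $|\phi_i|^2\le\xi'(q_{i-1})$ and $q_k\le1$. Hence
$$\sum_i\langle\phi_i,y_i\rangle\le\Big(k\sum_i\xi'(q_{i-1})(q_i-q_{i-1})\Big)^{1/2}\le\sqrt{k\,\xi(1)} .$$
If $k=\lfloor\alpha n\rfloor\le\pi n$, take orthonormal $e_1,\dots,e_k$ in the top eigenspace. Define $q_i$ by $\xi(q_i)=i\xi(1)/k$, and set $\phi_i=\sqrt{\xi'(q_{i-1})}\,e_i$ and $y_i=\sqrt{q_i-q_{i-1}}\,e_i$. This is a schedule, and $\langle\phi_i,y_i\rangle^2=(1-O(1/k))\,\xi(1)/k$. Let $n\to\infty$. ∎

### A.2 Proof of Theorem 1(a)

Suppose that (a) fails. After fixing random seeds, we obtain deterministic attacks, along a sequence $d\to\infty$, that reach $(\mathcal E(\alpha)+\varepsilon)\sqrt d$ with probability $e^{-o(d)}$.

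Fix a large integer $N$. All asymptotic notation below refers to $d\to\infty$ with $N$ fixed, and $M$ does not depend on $N$. Let $\ell=\lceil d/N\rceil$ and $J=\lceil\alpha N\rceil$. Orthonormalize the queries and pad them to $a_1,\dots,a_{J\ell}$. Split them into $J$ consecutive blocks of length $\ell$. For block $b$, let $P_b$ be the projection onto the span of its queries, and let $m_b=\sum_{i\in b}g_ia_i$. Put $m=\sum_b m_b$.

Given the responses, $f(Y)-\langle m,\Phi(Y)\rangle$ is a centered Gaussian of variance at most $\xi(1)$. So the event
$$\mathcal A=\big\{\langle m,\Phi(Y)\rangle\ge(\mathcal E(\alpha)+\varepsilon/2)\sqrt d\,\big\}$$
also has probability $e^{-o(d)}$. **For the rest of this argument, we condition the responses on $\mathcal A$.**

**Step 1: side information.** Let $S_t=tY+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^d$. For $0\le b\le J$, define
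$$\mathcal G_b=\sigma(S_t,g_1,\dots,g_{b\ell}),\qquad z_b=\mathbb E[Y\mid\mathcal G_b],\qquad\Gamma_b=\operatorname{Cov}(Y\mid\mathcal G_b).$$
For a bounded vector observed through this Gaussian channel, $\frac{d}{dt}\mathbb E\operatorname{Tr}\Gamma_b=-\mathbb E\operatorname{Tr}\Gamma_b^2$ [Eld20, AM22]. Since $\operatorname{Tr}\Gamma_b\le1$, we can fix $t\in(0,\sqrt d\,]$ with $\sum_b\mathbb E\operatorname{Tr}\Gamma_b^2\le(J+1)/\sqrt d$.

Note that $z_b\in\mathcal K$ and $z_J=Y$. Write $\Delta_b=z_b-z_{b-1}$ and $D_b=D(z_b)$. Let $\Pi_c$ be the projection onto the eigenspace of $C$ with eigenvalue $c$.

**Lemma 2.** For all $b\le b'$ and all $c$:

(i) $|\Pi_cz_b|^2-|\Pi_cz_0|^2-\sum_{j\le b}|\Pi_c\Delta_j|^2\to0$ in probability;

(ii) $\mathbb E\,\big\|\mathbb E[\Phi(Y)\mid\mathcal G_b]-\Phi(z_b)\big\|^2=o(1)$;

(iii) $\mathbb E\,\|P_b(D_{b'}-D_b)\|_F^2=o(d)$.

*Proof.* We have $\operatorname{Cov}(z_{b'}\mid\mathcal G_b)\preceq\Gamma_b$. So if $|v|\le1$ and $v$ is conditionally independent of $z_{b'}$ given $\mathcal G_b$, then
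$$\mathbb E\langle z_{b'}-z_b,v\rangle^2\le\mathbb E\|\Gamma_b\|=o(1).$$
Taking $b'=b+1$ and $v=\Pi_cz_b$, and summing over blocks, gives (i).

Let $z'$ be a conditionally independent copy of $z_{b'}$ given $\mathcal G_b$. The same bound shows that $\langle z_{b'},z'\rangle$, $\langle z_{b'},z_b\rangle$ and $\langle z_b,z'\rangle$ all differ from $|z_b|^2$ by $o(1)$ in $L^2$. With $b'=J$, the quantity in (ii) equals
$$\mathbb E\big[\xi(\langle Y,z'\rangle)-2\xi(\langle Y,z_b\rangle)+\xi(|z_b|^2)\big]=o(1).$$

For (iii), let $R=D_{b'}-D_b$, $R'=D(z')-D_b$ and $\Omega=\mathbb E[RR^*\mid\mathcal G_b]$. Since $P_b$ is $\mathcal G_b$-measurable,
$$\mathbb E\big[\|P_bR\|_F^2\mid\mathcal G_b\big]=\operatorname{Tr}(P_b\Omega)\le\sqrt\ell\,\|\Omega\|_F,\qquad \mathbb E\|\Omega\|_F^2=\mathbb E\|R^*R'\|_F^2 .$$
By (2), $R^*R'$ equals $sI$ plus a matrix of Frobenius norm at most $M$, where
$$s=\xi'(\langle z_{b'},z'\rangle)-\xi'(\langle z_{b'},z_b\rangle)-\xi'(\langle z_b,z'\rangle)+\xi'(|z_b|^2).$$
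As $\mathbb Es^2=o(1)$, we get $\mathbb E\|\Omega\|_F^2=o(d)$. ∎

**Step 2: the responses remain nearly Gaussian.** Consider the reference law under which the $g_i$ are independent standard Gaussians and $S_t\sim\mathcal N(0,tI)$ is independent of them. Our law has relative entropy at most $\log(1/\Pr\mathcal A)+t/2=o(d)$ with respect to it. By the variational formula for relative entropy, every nonnegative $H$ satisfies
$$\mathbb EH\le o(d)+\log\mathbb E_{\rm ref}\,e^H. \tag{3}$$
Taking $H=|m_b|^2/4$ gives $\mathbb E|m_b|^2=O(d)$. Under the reference law, we regard each $z_b$ as the same measurable function of $(S_t,g_1,\dots,g_{b\ell})$, with values in $\mathcal K$.

**Lemma 3.** For $i$ in one block, let $v_i\in\mathbb R^d$ be a function of $(S_t,g_1,\dots,g_{i-1})$. Suppose that $V=\sum v_iv_i^\top\preceq MI$ always. Then $Z=\sum g_iv_i$ satisfies
$$\mathbb E\big(|Z|-\sqrt{\operatorname{Tr}V}\big)_+=o(\sqrt d).$$

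*Proof.* For every $\theta\in\mathbb R^d$, we have $\mathbb E_{\rm ref}\exp(\langle\theta,Z\rangle-\theta^\top V\theta/2)=1$. Averaging over $\theta\sim\mathcal N(0,\lambda I)$ gives $\mathbb E_{\rm ref}\,e^\Lambda=1$, where
$$2\Lambda=Z^\top(V+\lambda^{-1}I)^{-1}Z-\log\det(I+\lambda V)\ \ge\ \frac{\lambda|Z|^2}{1+\lambda M}-\lambda\operatorname{Tr}V .$$
Therefore $|Z|\le\sqrt{1+\lambda M}\,\big(\sqrt{\operatorname{Tr}V}+\sqrt{2\Lambda_+/\lambda}\big)$. By (3), $\mathbb E\Lambda_+=o(d)$. Also $\operatorname{Tr}V\le Md$. Let $d\to\infty$ and then $\lambda\to0$. ∎

**Step 3: linearization.** Since $m_b$ is $\mathcal G_b$-measurable, Lemma 2(ii) gives
$$\mathbb E\langle m_b,\Phi(Y)\rangle=\mathbb E\langle m_b,\Phi(z_b)\rangle+o(\sqrt d).$$
By Taylor's theorem,
$$\langle m_b,\Phi(z_b)\rangle\le\langle m_b,\Phi(z_{b-1})\rangle+\sum_c|\Pi_cD_{b-1}^*m_b|\,|\Pi_c\Delta_b|+M|m_b||\Delta_b|^2 .$$
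Apply Lemma 3 to the three terms, taking $v_i$ to be $\langle a_i,\Phi(z_{b-1})\rangle e_1$, then $\Pi_cD_{b-1}^*a_i$, then distinct standard basis vectors. In the first two cases, Bessel's inequality gives $V\preceq MI$. Up to errors of expectation $o(\sqrt d)$, we may therefore drop the first term, replace $|\Pi_cD_{b-1}^*m_b|$ by $\|P_bD_{b-1}\Pi_c\|_F$, and replace $|m_b|$ by $\sqrt\ell$.

We also have $\|P_b(D_b-D_{b-1})\|_F\le M\sqrt\ell\,|\Delta_b|$ and $\sum_b\mathbb E|\Delta_b|^2\le1$. Hence
$$\mathbb E\langle m,\Phi(Y)\rangle\le\mathbb E\,\mathcal T+M\sqrt{d/N}+o(\sqrt d),\qquad \mathcal T=\sum_{b,c}\|P_bD_b\Pi_c\|_F\,|\Pi_c\Delta_b| . \tag{4}$$

**Step 4: extracting a schedule.** We always have $\mathcal T=O(\sqrt d)$. With probability $1-o(1)$, the errors in Lemma 2(i) and (iii) are bounded by deterministic quantities that are $o(1)$ and $o(d)$ respectively. Fix such an outcome, and let $\eta=N^{-1/2}$.

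For $i$ in block $b$, put $\psi_i=D_b^*a_i$. Then
$$\sum_{i\in b}|\Pi_c\psi_i|^2=\|P_bD_b\Pi_c\|_F^2,\qquad\sum_{i\le b\ell}\psi_i\psi_i^\top=T_b^*T_b,\quad\text{where }T_b=\sum_{j\le b}P_jD_j .$$
By (iii), $T_b$ differs from $(\sum_{j\le b}P_j)D_b$ by an operator of squared Frobenius norm $o(d)$. So there is a subspace of codimension $o(d)$, orthogonal to every $z_b$, on which all these differences have operator norm at most $\eta$. Let $\Theta$ be the projection onto it. By (2),
$$\sum_{i\le b\ell}(\Theta\psi_i)(\Theta\psi_i)^\top\preceq\big(\xi'(|z_b|^2)+M\eta\big)I,\qquad\sum_i|\psi_i-\Theta\psi_i|^2=o(d). \tag{5}$$

Call block $b$ *good* if $|\Delta_b|^2\le\eta$. Set $\phi_i=\Theta\psi_i$ in good blocks and $\phi_i=0$ in the others. By (i), $\sum_b|\Delta_b|^2\le2$. So the blocks that are not good contribute at most $M\sqrt{\ell/\eta}\le MN^{-1/4}\sqrt d$ to $\mathcal T$.

Within block $b$, choose the vectors $\Pi_cy_i$ to be a common nonnegative multiple of the vectors $\Pi_c\phi_i$, with $\sum_{i\in b}|\Pi_cy_i|^2=|\Pi_c\Delta_b|^2$. If all these $\Pi_c\phi_i$ vanish, choose any vectors in that eigenspace with this sum of squares. Prepend the step $(\phi,y)=(0,z_0)$. Then
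$$\sum_i\langle\phi_i,y_i\rangle\ge\mathcal T-MN^{-1/4}\sqrt d-o(\sqrt d).$$

It remains to check (1). By (i), $\sum_i y_i^\top C^{-1}y_i\le1+o(1)$. Also by (i), every step $i$ in a good block $b$ has $q_{i-1}\ge|z_b|^2-\eta-o(1)$. In view of (5), multiplying the $y_i$ by $1-o(1)$ and the $\phi_i$ by $1-M\eta$ makes (1) hold at these steps. At the other steps $\phi_i=0$, so (1) holds by monotonicity of $u_i$.

We have built a schedule in dimension $d$ with $J\ell+1\le(\alpha+2/N)d$ steps. Together with (4) and the definition of $\mathcal A$, this yields
$$\mathcal E(\alpha)+\varepsilon/2\le\mathcal E(\alpha+2/N)+MN^{-1/4}.$$
For large $N$, this contradicts the continuity of $\mathcal E$, proving (a).

Finally, under the original law, the conditioning rule gives $\mathbb Ef(Y)^2=O(d)$. So (a) also bounds the expected loss by $(\mathcal E(\alpha)+o(1))\sqrt d$. ∎

### A.3 Proof of Theorem 1(b)

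By continuity and shrinking, there is a schedule with $k<\alpha n$, strict inequalities in (1), and value greater than $\mathcal E(\alpha)-\varepsilon/2$. Run Algorithm 1 with it. For large $d$, it makes at most $\alpha d$ queries, all in $\mathcal K$.

**A finite-dimensional model.** Let $B$ be a Brownian motion in $\mathbb R^n$. Let $o_i$ be $\langle v_i,B(u_i)\rangle$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. We claim that $B(u_i)$ has conditional covariance $\Sigma_i$ given $o_1,\dots,o_{i-1}$. This is clear for $i=1$. If it holds for $i$, then the innovation $o_i-\mathbb E[o_i\mid o_1,\dots,o_{i-1}]$ has variance $v_i^\top\Sigma_iv_i+\sigma_i^2=1$. Its covariance with $B(u)$ is $\Sigma_iv_i=\phi_i$ for every $u\ge u_i$. Conditioning on it removes $\phi_i\phi_i^\top$, which gives the claim for $i+1$.

**The attack.** The vector computed in step 1 of round $i$ is $F_i^*\zeta$, where
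$$F_i=D(\bar Y_{i-1})(v_i\otimes I)+\sigma_iN_i+O(d^{-1/2})\quad\text{in operator norm}.$$
Here the $N_i$ are isometries from $\mathbb R^\ell$ onto disjoint sets of extra coordinates. Let $U_1,\dots,U_k$ be the isometries obtained from $F_1,\dots,F_k$ by block Gram–Schmidt. Then $g_i=U_i^*\zeta$. So the $g_i$ are independent standard Gaussian vectors, and $U_i$ depends only on $g_1,\dots,g_{i-1}$.

The conditioning rule and Gaussian integration by parts in $g_i$ give
$$\mathbb Ef(\bar Y_k)=\sum_i\mathbb E\langle U_ig_i,\Phi(\bar Y_k)\rangle=\frac1{\sqrt\ell}\sum_i\mathbb E\operatorname{Tr}\big[U_i^*D(\bar Y_k)\,\mathsf J\,(y_i\otimes I)\big], \tag{6}$$
where $\mathsf J$ is the Jacobian of the projection at $Y_k$. Since $\|\mathsf J\|\le1$, each trace is $O(\ell)$.

By the law of large numbers, with probability $1-o(1)$ all the $Y_i$ are interior to $\rho\mathcal K$, and $\langle Y_i,Y_j\rangle=q_{\min(i,j)}+o(1)$. On this event $\mathsf J=I$. Write $X\approx X'$ when both matrices have bounded operator norm and $\|X-X'\|_F=o(\sqrt\ell)$. By (2), for every fixed $y\in\mathbb R^n$,
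$$F_i^*F_j\approx\operatorname{Cov}(o_i,o_j)\,I,\qquad F_i^*D(Y_k)(y\otimes I)\approx\operatorname{Cov}\big(o_i,\langle y,B(\xi'(q_k))\rangle\big)\,I .$$
The Gram matrix $(F_i^*F_j)_{i,j}$ is at least $\min_i\sigma_i^2$ times the identity, and so are its Schur complements. Sums and products preserve $\approx$, as do inverses and inverse square roots of uniformly positive matrices. Block Gram–Schmidt therefore reproduces the computation in the finite-dimensional model:
$$U_i^*D(Y_k)(y_i\otimes I)\approx\langle\phi_i,y_i\rangle I .$$
By (6), $\mathbb Ef(\bar Y_k)=\sqrt\ell\,\sum_i\langle\phi_i,y_i\rangle+o(\sqrt d)$. This is $\sqrt d$ times the value of the schedule, up to $o(\sqrt d)$. ∎

### A.4 Proof of Lemma 1

Fix $\lambda>0$. Let $Z=G^{1/2}\Sigma G^{1/2}\succeq0$, and define
$$\Psi=\tfrac12\operatorname{Tr}(\lambda I-Z)_+^2\in[0,n\lambda^2/2].$$
At a jump, the old and new eigenvalues of $Z$ interlace. The function $z\mapsto\frac12(\lambda-z)_+^2$ decreases from $\lambda^2/2$ to $0$ on $[0,\infty)$. So $\Psi$ increases by at most $\lambda^2/2$ at each jump.

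Between jumps $Z'=G$, and hence
$$\Psi'=-\operatorname{Tr}\big(G(\lambda I-Z)_+\big)\le-\operatorname{Tr}\big(G(\lambda I-Z)\big)=-\lambda\operatorname{Tr}G+\operatorname{Tr}(G^2\Sigma).$$
Integrating gives $\int\operatorname{Tr}(G^2\Sigma)\,du\ge\lambda T\operatorname{Tr}G-(k+n)\lambda^2/2$. Optimize over $\lambda$. ∎

### A.5 Proof of Theorem 3

**Step 1: the function $A$.** Completing the square shows that $w_\tau$ is the unique maximizer of $\operatorname{tr}w-\frac\tau2\operatorname{tr}(C^{-1}w^2)$ among functions $w$ of $C$ with $\operatorname{tr}w^2=1$. Since $C\neq I$, distinct $\tau$ give distinct $w_\tau$. Comparing two maximizers shows that $\operatorname{tr}(C^{-1}w_\tau^2)$ is strictly decreasing in $\tau$.

As $\tau\to\infty$, the eigenvalues of $w_\tau$ off the top eigenspace of $C$ are of order $1/\tau$. Thus $\operatorname{tr}(C^{-1}w_\tau^2)-1$ is positive and of order $\tau^{-2}$, while $\operatorname{tr}w_\tau-\sqrt\pi$ is positive and of order $\tau^{-1}$. It follows that $\mu$, $A$ and $K$ are finite and continuous on $(0,1)$, and that $1-r$ is of order $\mu^{-2}$ as $r\uparrow1$.

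Let
$$A_0(r)=\int_0^r\frac{dq}{h(q)}=\sqrt{\hat q\,\xi'(\hat q)}+\int_{\hat q}^r\sqrt{\xi''(q)}\,dq .$$
This function is strictly increasing, and Lipschitz near 1. The estimates above show that $A(r)\to A_{\rm tile}:=\sqrt\pi A_0(1)$ as $r\uparrow1$, and that $A(r)>A_{\rm tile}$ for $r$ near 1. Also $A(r)\to0$ as $r\downarrow0$. So the maximizers form a nonempty compact subset of $(0,1)$, and $A_*>A_{\rm tile}$.

For $r\le1/\operatorname{tr}C^{-1}$, we have $\mu=0$ and $A=A_0$. Hence every maximizer is at least $1/\operatorname{tr}C^{-1}$. The function $q\xi''(q)-\xi'(q)$ is negative at 0 and has derivative $q\xi'''(q)\geq0$. These two facts give the sufficient condition for $K_*>0$ stated after the theorem.

**Step 2: a change of clock.** Fix $r\in(0,1)$ and let $U=\xi'(r)$. Let $Q:[0,U]\to[0,r]$ be the inverse of $q\mapsto\int_0^qh^{-2}$. Since $\xi'(q)/q$ is nonincreasing on $(0,q_*]$,
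$$\xi'(Q(u))\ge u,\qquad\text{with equality for }u\ge\xi'(\hat q). \tag{7}$$
Put $W(u)=h\,w_{\mu h}$, with $h$ evaluated at $Q(u)$. Then $W^{-1}=\mu C^{-1}+a(u)I$ for a scalar function $a$, and
$$\operatorname{tr}W^2=Q',\qquad\int_0^U\operatorname{tr}W\,du=A(r),\qquad\int_0^U\operatorname{tr}(C^{-1}W^2)\,du\le1, \tag{8}$$
with equality in the last relation if $\mu>0$.

The function $h$ is Lipschitz and nonincreasing. So $a$ is Lipschitz and nondecreasing, it is constant on $[0,\xi'(\hat q)]$, and $W'=-a'W^2$. Beyond $\xi'(\hat q)$, differentiating $\operatorname{tr}W^2=1/\xi''(Q)$ gives $a'=\xi'''/(2(\xi'')^3\operatorname{tr}W^3)$. Substituting $du=\xi''dq$, we obtain
$$\int_0^U\sqrt{a'}\,\operatorname{tr}W\,du=\frac{K(r)}{\sqrt2}. \tag{9}$$

**Step 3: the cost of tracking error.** Consider a schedule with $q_k=r$. Define
$$\Sigma(u)=uI-\sum_{i:\,u_i\le u}\phi_i\phi_i^\top\succeq0 .$$
For each step,
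$$\frac{2\langle\phi_i,y_i\rangle}{\sqrt n}\le\frac{\phi_i^\top W(u_i)\phi_i}{n}+y_i^\top W(u_i)^{-1}y_i .$$
By integration by parts, the first terms on the right sum to
$$A(r)-\operatorname{tr}\big(W(U)\Sigma(U)\big)-\int_0^Ua'\operatorname{tr}(W^2\Sigma)\,du .$$
By monotonicity of $a$ and (8), the second terms sum to at most
$$\mu+\int_0^ra(\xi'(q))\,dq=\int_0^U\operatorname{tr}\big((\mu C^{-1}+aI)W^2\big)\,du=A(r).$$
The first equality uses (7) and the fact that $a$ is constant on $[0,\xi'(\hat q)]$. Therefore
$$\text{value}\ \le\ A(r)-\frac12\int_0^Ua'\operatorname{tr}(W^2\Sigma)\,du . \tag{10}$$
By shrinking, schedules with $q_k\in(0,1)$ suffice to approach $\mathcal E(\alpha)$. So $\mathcal E(\alpha)\le A_*$.

If $C=I$, the same computation with $\mu=0$ and $W=hI$ bounds the value of every schedule by $A_0(1)$. Applying Theorem 1(a) to the restriction of $f$ to the top eigenspace, which has dimension $\pi d$, proves the claim about $A_{\rm tile}$.

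**Step 4: a matching schedule.** Fix a maximizer $r$ with $K(r)=K_*$. Diagonalize $C_0$, and let $c$ run over its $n_0$ eigenvalues with multiplicity. Write $W_c(u)$ for the corresponding eigenvalue of $W(u)$, and $\operatorname{av}_c$ for the average over $c$. Choose smooth positive functions $\theta_c$ on $[0,U]$ with $\operatorname{av}_c\int_0^U du/\theta_c<1$. We will revisit each direction of type $c$ after about $\theta_c(u)/\alpha$ units of the clock $u$.

Let $t=t_c$ solve $t'(s)=\theta_c(t(s))/\alpha$ with $t(0)=0$, until it reaches $U$ at time $s_c=\alpha\int_0^U du/\theta_c$. Extend it by constants outside $[0,s_c]$.

In dimension $n=n_0m$, there are $m$ orthonormal directions of each type. For each $c$ and each integer $0\le j<ms_c$, let $e$ be direction number $j\bmod m$ of type $c$. Create a step with *time* $t(j/m)$ and
$$\phi=\big(t(\tfrac jm)-t(\tfrac jm-1)\big)^{1/2}e,\qquad y=\Big(\frac1{n_0}\int_{t(j/m)}^{t((j+1)/m)}W_c^2\,du\Big)^{1/2}e .$$
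Sort all the steps by time.

Up to and including a step with time $u$, the sum of the matrices $\phi\phi^\top$ is diagonal with entries at most $u$. Before that step, the sum of the $|y|^2$ is at least $\int_0^u\operatorname{tr}W^2=Q(u)$. So (7) and (8) give (1). For large $m$, there are at most $\alpha n$ steps. Letting $m\to\infty$,
$$\mathcal E(\alpha)\ge\operatorname{av}_c\int_0^{s_c}W_c(t(s))\sqrt{t'(s)\,\big(t(s)-t(s-1)\big)}\,ds .$$
For $s\ge1$, Taylor expansion shows that the square root equals
$$t'(s)\Big(1-\frac{\theta_c'(t(s))}{4\alpha}+O(\alpha^{-2})\Big).$$
Discard the range $s<1$, change variables to $u=t(s)$, and integrate by parts using $W'=-a'W^2$. This gives
$$\limsup_{\alpha\to\infty}\ \alpha\big(A_*-\mathcal E(\alpha)\big)\le\operatorname{av}_c\Big[\frac14\int_0^Ua'W_c^2\theta_c\,du+M\big(\theta_c(0)+\theta_c(U)\big)\Big].$$

Take $1/\theta_c$ to be a smooth approximation of $\sqrt{a'}\,W_c+\eta$, divided by the average over $c$ of the integrals of these functions. Increase it by at most $1/\eta$ on intervals of length $\eta^2$ at both ends, so that $\theta_c(0),\theta_c(U)\le\eta$. Then renormalize by a factor $1-O(\eta)$ to restore the constraint on $\theta_c$. As $\eta\to0$, (9) bounds the right side in the limit by $K_*^2/8$.

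**Step 5: no schedule does better.** Along any sequence $\alpha\to\infty$, take schedules within $o(1/\alpha)$ of $\mathcal E(\alpha)$, with $q_k=r_\alpha\in(0,1)$. By (10) and Step 4, $A(r_\alpha)\to A_*$. Pass to a subsequence on which $r_\alpha$ converges to a maximizer $r$. If $r\le q_*$, then $K_*=0$, and the bound $\mathcal E\le A_*$ suffices.

Otherwise, partition a compact subinterval of $(\xi'(q_*),\xi'(r))$ into $N$ intervals $I_j$. Let $k_j$ be the number of steps with $u_i\in I_j$. For the parameter $r_\alpha$, let $G_j$ be the entrywise infimum over $I_j$ of the diagonal matrix $\sqrt{a'}\,W$. By (10), Lemma 1 and Cauchy–Schwarz,
$$A_*-\text{value}\ \ge\ \sum_j\frac{(|I_j|\operatorname{tr}G_j)^2}{4(k_j/n+1)}\ \ge\ \frac{\big(\sum_j|I_j|\operatorname{tr}G_j\big)^2}{4(\alpha+N)} .$$
Since $\mu(r_\alpha)\to\mu(r)$, the matrices $G_j$ converge to their counterparts for $r$. Multiply by $\alpha$ and let $\alpha\to\infty$. Then refine the partition and exhaust the interval. By (9),
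$$\liminf\ \alpha\big(A_*-\mathcal E(\alpha)\big)\ge\frac{K(r)^2}8\ge\frac{K_*^2}8 .\qquad∎$$

### A.6 Proof of Theorem 4

Write $n=2m$ and $S=\sum_i\phi_i^\top C\phi_i$. By Cauchy–Schwarz, the squared value of a schedule is at most $S/n$, with equality when $y_i=C\phi_i/\sqrt S$. Here $u_i=1+\eta q_{i-1}$. All implied constants below are absolute.

**Aligned schedules.** Pad the schedule with zero steps so that $k=n$. We may assume that its value is at least $\sqrt{5/8}$, so that $S\ge5m/4$. Let $c_i\in\{1,\frac14\}$ be the eigenvalue of step $i$, assigned arbitrarily when $\phi_i=0$. Let $k_c$ be the number of steps with eigenvalue $c$.

Within one eigenspace, the $j$-th largest eigenvalue of $\sum\phi_i\phi_i^\top$ is at most the value of $u_i$ at the $j$-th last step in that eigenspace. Indeed, (1) bounds the sum up to that step, and the later steps add a matrix of rank at most $j-1$. Hence
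$$S\le\sum_cc\min(m,k_c)+\eta\sum_ic_iq_{i-1}\le\frac{5m}4+\eta\sum_ic_iq_{i-1}. \tag{11}$$
It follows that $S=(1+O(\eta))\,5m/4$, and that $k_c=(1+O(\eta))m$ for both $c$. Since $|\phi_i|^2\le1+\eta$, it also follows that $\sum_i\big||\phi_i|^2-1\big|=O(\eta m)$. Moreover,
$$\sum_i\big|C^{-1/2}y_i-C^{1/2}\phi_i/\sqrt S\big|^2\le2-2\sqrt{n/S}\cdot\text{value}=O(\eta).$$
Thus $q_i=\frac4{5m}\sum_{j\le i}c_j^2+O(\sqrt\eta)$, uniformly in $i$.

A pair $j<i$ of steps from different eigenspaces contributes at most $\frac14$ to $\sum_{j<i}c_ic_j^2$. Counting the three kinds of pairs,
$$\sum_ic_iq_{i-1}\le\frac{4m}5\Big(\frac12+\frac14+\frac1{128}\Big)+O(\sqrt\eta\,m)=\Big(\frac{97}{160}+O(\sqrt\eta)\Big)m .$$
Dividing (11) by $n=2m$ proves the first bound.

**A mixed schedule.** View $\mathbb R^n$ as $m$ planes, each carrying a copy of $C_0$, and take $m\ge1/\eta$. Let $v=(\sqrt{2/3},\sqrt{1/3})$, and let $v_\perp$ be a unit vector orthogonal to it. Then
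$$|C_0v|^2=\tfrac{11}{16},\qquad|C_0v_\perp|^2=\tfrac38,\qquad v_\perp^\top C_0v_\perp=\tfrac12 .$$

For $\eta=0$, sweep through the planes with $\phi=v$, then sweep again with $\phi=v_\perp$, and put $y_i=C\phi_i/\sqrt S$. Denote the resulting $q_i$ by $q_i^0$. They rise linearly from $0$ to $\frac{11}{20}$ in the first sweep, and from there to $\frac{17}{20}$ in the second. Their averages over the two sweeps are $\frac{11}{40}$ and $\frac7{10}$, up to $O(1/m)$.

For $\eta>0$, set $t_i=1+\eta q_{i-1}^0-\eta^{4/3}$. Consider a plane whose two steps receive the values $t\le t'$. At the first step, use $\phi=\sqrt t\,v$. At the second, use a vector $\phi'$ in the plane that maximizes $\phi'^\top C_0\phi'$ subject to
$$\phi'\phi'^\top\preceq t'I-t\,vv^\top .$$
Again put $y_i=C\phi_i/\sqrt S$.

The constraint gives $\langle\phi',v\rangle^2=O(\eta)$, and maximality then gives $\phi'=\pm v_\perp+O(\sqrt\eta)$. So $q_i=q_i^0+O(\sqrt\eta)$. For small $\eta$, this implies $t_i\le u_i$, and (1) holds.

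The maximum of $\phi'^\top C_0\phi'$ is the larger eigenvalue of $C_0^{1/2}(t'I-t\,vv^\top)C_0^{1/2}$. That eigenvalue is $\frac12+O(\eta)$, and the determinant of the matrix is $t'(t'-t)/4$. So the smaller eigenvalue is $(t'-t)/2+O(\eta^2)$. Subtracting it from the trace, we find that the plane contributes
$$\phi^\top C_0\phi+\phi'^\top C_0\phi'=\tfrac54t'-\tfrac12(t'-t)+O(\eta^2)=\tfrac12t+\tfrac34t'+O(\eta^2)$$
to $S$. Averaging over the planes,
$$\frac Sn=\frac58+\frac\eta2\Big(\frac12\cdot\frac{11}{40}+\frac34\cdot\frac7{10}\Big)+o(\eta)=\frac58+\frac{106}{320}\eta+o(\eta).\qquad∎$$
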